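# COUNTERFACTUALS AND THE COST OF BALANCE UNDER COEFFICIENT MODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the coefficients and relative noise variances of a linear causal model are log-affine in an observed state, three covariances identify the graph, provided no edge is balanced. We ask what they identify without that proviso. They always determine the state counterfactual, the values that the same unit would have taken in another state. The covariances at the two states and at their midpoint suffice, even when the causal order is unidentified. We then determine the statistical cost. With $d$ variables and these three levels, estimating the counterfactual to accuracy $\eta$ takes order $\eta^{-2^{\lfloor d/2\rfloor+1}}$ observations, and a polynomial-time recursion attains this rate. The same order is necessary and sufficient to orient one strong edge of imbalance $\eta$ whose parallel paths are negligible. The known fourth-order rate is therefore the first term of a doubling sequence, which reaches 64 at ten variables. A second construction shows that no bounded choice of states, even an adaptive one, gives an exponent independent of dimension.

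## 1 INTRODUCTION

Coefficients that move with an observed state can orient a causal graph. Anonymous (2027) proves this for log-affine modulation under a *separation* condition: no coefficient may grow at the rate that exactly offsets the relative growth of its child's noise. The distance from that rate is the edge's imbalance. The recovery guarantee deteriorates with the weakest signal anywhere in the graph, and for two variables an imbalance $\eta$ costs order $\eta^{-4}$ observations. That paper notes that its theorem gives no edge-by-edge guarantee. Which causal conclusions survive when some edges are balanced or weak, and how much data do they require?

Our answer concerns the state itself. Suppose a unit is observed at low volatility, and ask what it would have shown at high volatility with the same standardized shocks. This counterfactual is a linear map whose definition uses the causal order. We show that all orders compatible with the covariances give the same map. Balance can hide arrows, but it cannot hide this map.

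The map can be estimated uniformly over a bounded model class, with no lower bound on edge strength or imbalance. The optimal rate, however, degrades quickly with dimension. A pair of additional variables can absorb the curvature that reveals an edge's direction, leaving only its square, and another pair can absorb what remains. Our main result shows that the sample exponent doubles with every pair and that nothing worse can happen.

Section 2 defines the counterfactual, Section 3 identifies it, and Section 4 gives the estimator and both lower bounds. Appendices A and B contain the proofs.

## 2 STATE COUNTERFACTUALS AND IMBALANCE

We use the graph model of Anonymous (2027), with the standardized shocks written explicitly.

**Assumption 1** (log-affine model)**.** Let $G$ be a DAG on $[d]$ and $V$ an observed scalar state. Given $V=v$,

$$X=B(v)X+Q(v)^{1/2}Z,\qquad B_{ij}(v)=\beta_{ij}e^{\kappa_{ij}v},\qquad Q(v)=g(v)\,\mathrm{diag}(d_ie^{a_iv}).\tag{1}$$

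Here $\beta_{ij}\ne0$ exactly when $j\to i$, each $d_i$ is positive, and $g$ is an unknown positive function. The vector $Z$ is independent of $V$, with mean zero and identity covariance.

The imbalance of $j\to i$ is $\eta_{ij}=2\kappa_{ij}-a_i+a_j$. The edge is *balanced* if $\eta_{ij}=0$, and a model with no balanced edge is *separated*. We do not assume separation.

Put $N(v)=Q(v)^{-1/2}(I-B(v))$, so that the conditional covariance satisfies $\Sigma(v)^{-1}=N(v)^\top N(v)$. We call a function $ce^{\lambda v}$ log-affine for any real $c$. Every triangular matrix $N(v)$ with log-affine entries and positive diagonal defines a model with $g=1$.

A unit with shocks $Z$ takes the value $X(v)=N(v)^{-1}Z$ in state $v$. Its *state counterfactual* is

$$X(v')=T(v,v')X(v),\qquad T(v,v')=N(v')^{-1}N(v).\tag{2}$$

An affine change of the state preserves Assumption 1. We therefore take the two states to be $-1$ and $1$, and write $T=T(-1,1)$.

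**Lemma 1** (the counterfactual records imbalance)**.** *Let $H_{ij}=2\beta_{ij}e^{(a_i+a_j)/2}\sinh(\eta_{ij}/2)$. Then*

$$T=\sqrt{g(1)/g(-1)}\,\Big[\mathrm{diag}(e^{a_i})+(I-B(1))^{-1}H\Big].\tag{3}$$

For $i\ne j$, the entry $T_{ij}$ sums over directed paths from $j$ to $i$ that begin with an unbalanced edge. In a fully balanced model, changing the state only rescales each variable.

## 3 IDENTIFICATION WITHOUT SEPARATION

### 3.1 What Balance Can Hide

Balanced edges can conceal the direction of an unbalanced one. Consider the precision form

$$x^\top\Sigma(v)^{-1}x=x_1^2+x_2^2+(x_3+e^vx_1+x_2)^2+(x_4+e^vx_2+x_1)^2 .$$

With $\xi=x_3+e^vx_1$, it equals $x_1^2+\xi^2/2+2(x_2+\xi/2)^2+(x_4+e^vx_2+x_1)^2$. This is a model with order $(1,3,2,4)$ and an edge $1\to2$ of imbalance 2. The form is invariant under the exchange $1\leftrightarrow2$, $3\leftrightarrow4$, so another model with the same covariances has $2\to1$. In each model a parallel path cancels the edge, and $T_{12}=T_{21}=0$.

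### 3.2 A Midpoint Criterion

Following Anonymous (2027, Appendix I), we remove $g$ by normalizing determinants. Define

$$P_v=\det\Sigma(v)^{1/d}\,\Sigma(v)^{-1},\qquad U=\big(\det\Sigma(-1)/\det\Sigma(1)\big)^{1/(2d)}\,T.\tag{4}$$

**Lemma 2** (midpoint identities)**.** *Under Assumption 1,*

$$U^\top P_1U=P_{-1},\qquad (P_1U)_{kk}=(P_0)_{kk}\quad\text{for every }k.\tag{5}$$

The first identity says that the counterfactual carries one covariance to the other, which leaves a rotation undetermined. The second adds only $d$ equations. Acyclicity makes them sufficient.

**Theorem 3** (counterfactual identification)**.** *Let two models satisfy Assumption 1, possibly with different graphs and different common factors.*

*(i) If their covariances agree at $v$, $(v+v')/2$ and $v'$, they have the same $T(v,v')$.*

*(ii) Their covariances agree on an interval if and only if $N'(v)=ON(v)$ on that interval for a single orthogonal matrix $O$.*

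**Why the map is unique.** Suppose the columns $u_j$ of $U$ have been found for $j$ in a set $A$, and are supported on $A$. For $k\notin A$, equation 5 determines the $P_1$-orthogonal projection of $u_k$ onto the vectors supported on $A\cup\{k\}$. It also determines the length of $u_k$. If the projection has that length, it equals $u_k$. The last remaining node of the true order always passes this test. Other nodes may pass too, and their columns are then equally correct.

## 4 ESTIMATION AND THE EXACT RATE

Algorithm 1 applies this recursion to estimated covariances. It accepts all passing nodes at once, which is what gives the optimal exponent. It solves $O(d^2)$ linear systems and does not search over graphs.

**Algorithm 1** Counterfactual recovery by successive projection

**Input:** estimates $\widehat\Sigma(v)$ at $v=-1,0,1$; error level $\delta$; constant $\Gamma$

1. Compute $\widehat P_v$ from equation 4. Set $A\leftarrow\emptyset$ and $\epsilon\leftarrow\delta$.
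2. **While** $A\ne[d]$:
   - a. For each $k\notin A$, find $z_k$ supported on $A\cup\{k\}$ such that $e_k^\top\widehat P_1z_k=(\widehat P_0)_{kk}$ and $\widehat u_j^\top\widehat P_1z_k=(\widehat P_{-1})_{jk}$ for all $j\in A$.
   - b. Set $r_k\leftarrow(\widehat P_{-1})_{kk}-z_k^\top\widehat P_1z_k$ and $A^+\leftarrow\{k\notin A:r_k\le\Gamma\epsilon\}$.
   - c. Set $\widehat u_k\leftarrow z_k$ for $k\in A^+$, and $A\leftarrow A\cup A^+$.
   - d. Set $\epsilon\leftarrow\Gamma\epsilon$ if $|A^+|=1$, and $\epsilon\leftarrow\Gamma\sqrt\epsilon$ otherwise.
3. **Return** $\widehat T=(\det\widehat\Sigma(1)/\det\widehat\Sigma(-1))^{1/(2d)}\,\widehat U$.

The algorithm returns zero if a matrix is singular or $A^+$ is empty.

### 4.1 Uniform Recovery at Three Levels

Let $\mathcal M_d(L)$ contain the models with Gaussian $Z$ in which $|\beta_{ij}|$, $|\kappa_{ij}|$, $|a_i|$, $|\log d_i|$ and $\sup_{|v|\le1}|\log g(v)|$ are at most $L$. Throughout, $h=\lfloor d/2\rfloor$, $\|\cdot\|$ is the operator norm, and constants may depend on $d$ and $L$.

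**Theorem 4** (uniform stability)**.** *There are positive constants $\Gamma$, $C$ and $\delta_0$ with the following property. For every model in $\mathcal M_d(L)$, if $\|\widehat\Sigma(v)-\Sigma(v)\|\le\delta\le\delta_0$ at $v=-1,0,1$, then Algorithm 1 satisfies*

$$\|\widehat T-T\|\le C\,\delta^{1/2^h}.$$

A round that accepts one node has found the last remaining node of the true order, and loses only a constant factor. A round that loses a square root accepts at least two nodes, so there are at most $h$ such rounds. The proof does not use Gaussianity.

### 4.2 The Cost of One Arrow

Suppose we observe $m$ independent samples at each of $v=-1,0,1$. Let $m_T(\eta)$ be the least $m$ for which some estimator satisfies $\|\widehat T-T\|\le\eta$ with probability at least $.9$ throughout $\mathcal M_d(L)$.

We also consider a single edge, excluding the cancellation of Section 3.1. Call $j\to i$ *$\eta$-exposed* if $|\beta_{ij}|\ge1/L$, $|\eta_{ij}|\ge\eta$, and the indirect paths from $j$ to $i$ have total weight at most $L\eta^2$. The weight of a path is the product of its values $|\beta|$. Let $m_E(\eta)$ be the least $m$ for which some test chooses correctly between $1\to2$ and $2\to1$, with probability at least $.9$, in every model of $\mathcal M_d(L)$ where one of them is $\eta$-exposed.

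**Theorem 5** (exact sample exponent)**.** *For every $d\ge2$ there is $L_d$ such that, for each $L\ge L_d$ and as $\eta\to0$,*

$$m_T(\eta)\ \asymp\ m_E(\eta)\ \asymp\ \eta^{-2^{\lfloor d/2\rfloor+1}}.\tag{6}$$

*The same holds if the class is restricted to separated models.*

The exponent is 4 for two or three variables, 8 for four or five, and 64 for ten. The lower bound of Anonymous (2027, Theorem 7) has exponent 4 in every dimension because its extra variables are isolated. Equation 6 is consistent with that paper's upper bound, which depends on the smallest curvature in the whole graph.

**Why the exponent doubles.** Reversing an edge of imbalance $\eta$ leaves curvature of order $\eta^2$ in its coefficient. A parallel path of weight $\eta^2$, passing through a new variable and having a different slope, can supply that curvature. Each orientation needs one such variable. The two models now disagree about the new weak edges, but only at order $\eta^4$. A further pair absorbs that discrepancy in turn. Appendix B.1 carries this out exactly through $h$ levels.

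### 4.3 Continuous and Adaptive States

Three levels reduce curvature to one number per coefficient, so one might expect richer designs to restore the fourth-order rate. They do not.

**Theorem 6** (no dimension-free exponent)**.** *For every integer $p\ge2$ there are $d$ and $L$ such that, for all small $\theta>0$, two separated models in $\mathcal M_d(L)$ satisfy*

$$\|T-T'\|\ge\theta,\qquad \mathrm{KL}\big(\mathcal N(0,\Sigma(v))\,\|\,\mathcal N(0,\Sigma'(v))\big)=O(\theta^{2p}),$$

*uniformly on bounded sets of states. Both models have noise variances that do not depend on the state. Hence accuracy $\eta$ requires at least order $\eta^{-2p}$ observations, even if the states are chosen adaptively from a fixed bounded interval.*

The dimension in this construction grows rapidly with $p$. We do not determine the exact exponent for continuous designs at a given $d\ge4$.

## 5 RELATED WORK

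**Changing mechanisms.** Rigobon (2003) identifies fixed coefficients from changing noise, while Zhou et al. (2022) use changing coefficients with fixed noise. Our model, the imbalance and the determinant normalization come from Anonymous (2027). That paper removes sinks by a precision-diagonal criterion, building on Ghoshal & Honorio (2018) and Zhou et al. (2023). It identifies separated graphs and shows that fully balanced models admit every order. Theorem 3 covers all intermediate cases, and Theorem 4 needs no margin. The models of Theorem 6 also lie in the fixed-noise setting.

**Counterfactual identification.** Triangular monotone models identify counterfactuals once a causal order is supplied (Javaloy et al., 2023; Chen & Du, 2025). The resulting maps are Knothe–Rosenblatt transports, which generally depend on that order (De Lara & Ganassali, 2025). With Gaussian shocks, $T$ is such a transport. Here the order is neither supplied nor necessarily identifiable. Braun et al. (2026) study a different source of identification, the heterogeneity provided by an auxiliary covariate.

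**Iterated square roots and weak edges.** Equation 5 specifies part of a Gram matrix. Losing one square root at each step of a degenerate semidefinite problem is the mechanism behind the error bound of Sturm (2000), and Tanigawa (2017) studies the number of steps for matrix completion. Our upper bound uses this idea and charges each root to two variables. The lower bound requires more, since both alternatives must be causal models and their entire midpoint covariances must nearly agree. Failures of uniform consistency in causal discovery are classical (Robins et al., 2003), and Kelly & Mayo-Wilson (2010) use successively weaker edges to flip an inferred arrow repeatedly. In our setting uniform consistency holds, and a hierarchy of weak edges fixes its rate.

## 6 CONCLUSION

Log-affine modulation identifies the counterfactual between two states whether or not it identifies the graph. The only remaining ambiguity is a rotation of the shocks that does not depend on the state. At three equally spaced levels, recovering the counterfactual or one exposed arrow has sample exponent $2^{\lfloor d/2\rfloor+1}$. This is a worst-case rate at fixed dimension, and it does not predict difficulty on typical graphs. It does show that an edge's own strength and imbalance cannot guarantee the fourth-order rate.

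## REFERENCES

Anonymous. Causal reversal and identification under coefficient modulation. Submission to *ICLR*, 2027.

M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Y. Chen, D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.

L. De Lara, L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.

A. Ghoshal, J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

A. Javaloy, P. Sánchez-Martín, I. Valera. Causal normalizing flows: from theory to practice. *NeurIPS*, 2023.

K. T. Kelly, C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.

R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.* 85(4):777–792, 2003.

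J. M. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika* 90(3):491–515, 2003.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10(4):1228–1248, 2000.

S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.* 27(2), 2017. arXiv:1603.09586.

F. Zhou, K. He, Y. Ni. Causal discovery with heterogeneous observational data. *UAI*, 2022.

F. Zhou, K. He, Y. Ni. Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics* 79(4):3191–3202, 2023.

## A PROOFS FOR IDENTIFICATION AND RECOVERY

### A.1 Proofs of Lemmas 1 and 2

Let $D=\mathrm{diag}(e^{a_i})$. By equation 2, $T=\sqrt{g(1)/g(-1)}\,(I-B(1))^{-1}D(I-B(-1))$. Now

$$D(I-B(-1))=(I-B(1))D+\big[B(1)D-DB(-1)\big].$$

The bracket has entries $\beta_{ij}(e^{\kappa_{ij}+a_j}-e^{a_i-\kappa_{ij}})=H_{ij}$, which proves Lemma 1.

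Let $M(v)=\det\Sigma(v)^{1/(2d)}N(v)$. Acyclicity gives $\det\Sigma=\det Q$, so $g$ cancels and every entry of $M$ is log-affine. Since $P_v=M(v)^\top M(v)$ and $U=M(1)^{-1}M(-1)$, the first identity of Lemma 2 follows. For the second,

$$(P_1U)_{kk}=\sum_iM_{ik}(1)M_{ik}(-1)=\sum_iM_{ik}(0)^2=(P_0)_{kk}.\qquad\square$$

### A.2 Proof of Theorem 4

The matrices $\Sigma(v)$, $P_v$, $U$ and their inverses are uniformly bounded on $\mathcal M_d(L)$. In particular $\widehat P_v=P_v+O(\delta)$. Write $\mathbb R^A$ for the vectors supported on $A$, and $|x|_P^2=x^\top P_1x$. We prove the invariant

$$\widehat u_j\in\mathbb R^A,\qquad |\widehat u_j-u_j|\le\epsilon\qquad(j\in A),\tag{7}$$

as long as $\delta\le\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ is a small constant. It holds initially because $A$ is empty.

*Step 1: the linear systems.* The columns $(u_j)_{j\in A}$ have smallest singular value at least that of $U$. By equation 7, the vectors $(\widehat u_j)_{j\in A}$ are therefore a uniformly conditioned basis of $\mathbb R^A$. Adjoining $e_k$ gives such a basis of $\mathbb R^{A\cup\{k\}}$. The principal submatrices of $\widehat P_1$ are uniformly positive definite, so the system in line 2a has a bounded inverse.

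Let $p_k$ be the $P_1$-orthogonal projection of $u_k$ onto $\mathbb R^{A\cup\{k\}}$. Lemma 2 gives

$$e_k^\top P_1p_k=(P_0)_{kk},\qquad \widehat u_j^\top P_1p_k=\widehat u_j^\top P_1u_k=(P_{-1})_{jk}+O(\epsilon).$$

Thus $p_k$ solves the system up to $O(\epsilon)$. Moreover, $(P_{-1})_{kk}-|p_k|_P^2=|u_k-p_k|_P^2$. There is consequently a constant $C_0\ge1$, independent of $\Gamma$, such that

$$|z_k-p_k|\le C_0\epsilon,\qquad \big|r_k-|u_k-p_k|_P^2\big|\le C_0\epsilon,\qquad |x|^2\le C_0|x|_P^2\ \text{ for all }x.$$

Take $\Gamma=3C_0$.

*Step 2: one round.* Let $k^*$ be the last node outside $A$ in a topological order of $G$. All its proper descendants lie in $A$, so $u_{k^*}=p_{k^*}$ by Lemma 1. Hence $k^*$ is accepted, with error at most $C_0\epsilon$. If it is the only accepted node, equation 7 holds with $\Gamma\epsilon$. In any case, each accepted $k$ satisfies $|u_k-p_k|_P^2\le4C_0\epsilon$, so

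$$|z_k-u_k|\le C_0\epsilon+2C_0\sqrt\epsilon\le\Gamma\sqrt\epsilon .$$

Line 2d therefore preserves the invariant.

*Step 3: counting rounds.* There are at most $d$ rounds, and at most $h$ of them accept more than one node. Thus $\epsilon\le\Gamma^d\delta^{1/2^h}$ throughout, which is below $\epsilon_0$ when $\delta_0$ is small. The determinant factor in line 3 is bounded and has error $O(\delta)$. $\square$

### A.3 Proof of Theorem 3

For (i), the case $v=v'$ is trivial. Otherwise move the states to $-1,0,1$ and run Algorithm 1 on the exact covariances with $\delta=0$. The preceding proof uses only second moments at these states, so it applies to both models. The single output equals both counterfactuals.

For (ii), equal covariances make $O(v)=N'(v)N(v)^{-1}$ orthogonal. Part (i) gives

$$N(v')^{-1}O(v')^{-1}O(v)N(v)=N(v')^{-1}N(v),$$

so $O(v)=O(v')$. The converse follows from $\Sigma^{-1}=N^\top N$. $\square$

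## B PROOFS OF THE STATISTICAL LIMITS

We use two standard facts. For centred Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, the KL divergence is at most a constant times the squared distance between precision matrices. By Pinsker's inequality, a test that is correct with probability $.9$ under each of two laws requires KL divergence at least $2(.8)^2$ between them.

### B.1 Proof of Theorem 5

By Chebyshev's inequality, the three sample covariances have error $O(m^{-1/2})$ with probability at least $.9$. Theorem 4 then gives $m_T(\eta)=O(\eta^{-2^{h+1}})$.

If $j\to i$ is $\eta$-exposed, Lemma 1 gives $|T_{ij}|\ge c\eta-C\eta^2$ and $T_{ji}=0$. Comparing $|\widehat T_{12}|$ with $|\widehat T_{21}|$ shows that $m_E(\eta)\le m_T(c'\eta)$ for some $c'>0$ and all small $\eta$. It remains to bound $m_E$ from below using separated models. We take $d=2h$, since an isolated variable handles odd $d$.

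*Step 1: a symmetric precision matrix.* Order the variables $x_1,\dots,x_h,y_1,\dots,y_h$. Let $S$ be a symmetric $h\times h$ matrix. Let $F$ and $K$ be lower triangular with positive diagonals, and suppose $F^\top F=I-S^2$. Then

$$N=\begin{pmatrix}FK&0\\SK&K\end{pmatrix}\quad\text{satisfies}\quad N^\top N=\begin{pmatrix}K^\top K&K^\top SK\\K^\top SK&K^\top K\end{pmatrix}.\tag{8}$$

The matrix $N$ is lower triangular, and $N^\top N$ is invariant under exchanging $x$ and $y$. We will make every row of $N$ except the last exactly log-affine at the three states, and the last row very nearly so.

Until Step 4, all functions are defined on $\{-1,0,1\}$. Write

$$\nabla f=\tfrac12\big(f(1)-f(-1)\big),\qquad \Delta f=f(1)+f(-1)-2f(0),\qquad \Phi(f)=f(1)f(-1)-f(0)^2 .$$

A positive function is log-affine exactly when $\Phi(f)=0$. Direct expansion gives

$$\begin{aligned}\Phi(f)&=f(0)\Delta f+\tfrac14(\Delta f)^2-(\nabla f)^2,\\ \Phi(f+ce^{\lambda v})&=\Phi(f)+c\,\Delta(fe^{-\lambda v}),\\ \Delta(fe^{\mu v})&=\Delta f\cosh\mu+2\nabla f\sinh\mu+2f(0)(\cosh\mu-1).\end{aligned}\tag{9}$$

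Put $\tau=\Delta(e^{2v})=\Delta(e^{-2v})>0$.

*Step 2: choosing $S$ and $F$.* Fix $1>\sigma_1>\dots>\sigma_h>0$, and put $\ell_i=\sqrt{1-\sigma_i^2}$. Let $\theta\downarrow0$ and $\epsilon_i=\theta^{2^{i-1}}$, so that $\epsilon_{i+1}=\epsilon_i^2$. Take $S$ tridiagonal, with diagonal entries $s_i(v)$ and

$$S_{i,i-1}=S_{i-1,i}=w_i(v)=\epsilon_ie^v\qquad(2\le i\le h).$$

Set $w_1=w_{h+1}=0$, and read matrix entries with indices outside $[h]$ as zero.

The diagonal of $F$ is a smooth function of $(s,w)$ near $(\sigma,0)$. At $w=0$ it equals $(\sqrt{1-s_i^2})_i$, whose derivative in $s$ is invertible. By the implicit function theorem, we can choose $s_i(v)\to\sigma_i$ so that

$$F_{11}=\ell_1e^{\theta v},\qquad F_{ii}=\ell_i\quad(i\ge2).$$

Since $I-S^2$ has bandwidth two, so does $F$. The equation $F^\top F=I-S^2$ reads

$$\begin{aligned}F_{ii}F_{i,i-2}&=-w_iw_{i-1},\\ F_{ii}F_{i,i-1}+F_{i+1,i}F_{i+1,i-1}&=-w_i(s_{i-1}+s_i),\\ F_{ii}^2+F_{i+1,i}^2+F_{i+2,i}^2&=1-s_i^2-w_i^2-w_{i+1}^2 .\end{aligned}\tag{10}$$

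As $F$ is bounded, the first two lines give $\ell_iF_{i,i-1}=-w_i(s_{i-1}+s_i+O(\epsilon_i^2))$ for $i\ge2$. The third then gives $s_i^2=1-F_{ii}^2-w_i^2+O(\epsilon_i^4)$. With $\phi(t)=(1-\ell_1^2e^{2t})^{1/2}$, we obtain $s_1=\phi(\theta v)+O(\theta^4)$ and, for $i\ge2$,

$$s_i=\sigma_i-\frac{\epsilon_i^2e^{2v}}{2\sigma_i}+O(\epsilon_i^4),\qquad \ell_iF_{i,i-1}=-w_i\big(s_{i-1}+\sigma_i+O(\epsilon_i^2)\big).\tag{11}$$

*Step 3: choosing $K$.* We construct each column separately. For column $j$, denoted $c$, set $c_i=0$ for $i<j$ and $c_j=1$. The entries $(Sc)_{j-1}=w_j$ and $(Fc)_j=F_{jj}$ are log-affine, and the entries above them vanish. For $i\ge j$ define

$$f_i=s_i+w_ic_{i-1}/c_i .$$

We choose positive log-affine $c_{j+1},\dots,c_h$ in turn. We maintain the property that, for some real $\alpha_i$ and some $\omega_i>0$,

$$f_i(0)\to\sigma_i,\qquad \nabla f_i/\epsilon_i\to\alpha_i,\qquad \Delta f_i/\epsilon_i^2\to-\omega_i .\tag{12}$$

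Initially $f_j=s_j$. If $j\ge2$, equation 11 gives $\alpha_j=0$ and $\omega_j=\tau/(2\sigma_j)$. If $j=1$, then $\alpha_1=\phi'(0)$ and $\omega_1=-\phi''(0)>0$.

Suppose equation 12 holds at some $i<h$. Abbreviate $\epsilon=\epsilon_{i+1}=\epsilon_i^2$ and $\ell=\ell_{i+1}$. We seek

$$c_{i+1}=c_i\,\rho\,e^{(1-\mu)v},\qquad \mu=\nu\sqrt\epsilon,$$

with $\rho$ and $\nu$ bounded. Equations 10 and 11 give

$$(Sc)_i=c_i\big(f_i+\epsilon\rho e^{(2-\mu)v}\big),\qquad \ell\,(Fc)_{i+1}=c_ie^v\big(\ell^2\rho e^{-\mu v}-\epsilon b\big),$$

where $b=f_i+\sigma_{i+1}+O(\epsilon^2)$ does not depend on $\rho$ or $\nu$. If $\rho$ has a positive limit, both entries are positive for small $\theta$. By equation 9, they are then log-affine exactly when

$$\rho=-\frac{\Phi(f_i)}{\epsilon\,\Delta(f_ie^{(\mu-2)v})},\qquad \frac{\Delta(be^{\mu v})}{\epsilon}-\frac{\Phi(b)}{\ell^2\rho}=0.\tag{13}$$

Use the first equation to define $\rho$ as a continuous function of $\nu$. By equations 9 and 12, uniformly for bounded $\nu$,

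$$\rho\to\rho_*=\frac{\omega_i+\alpha_i^2/\sigma_i}{\tau}\ \ge\ \frac{\omega_i}{\tau}>0 .$$

Since $\Phi(b)\to0$, the left side of the second equation converges uniformly on bounded sets to

$$(\sigma_i+\sigma_{i+1})\nu^2+2\alpha_i\nu-\omega_i .$$

This polynomial has two simple real roots with product $-\omega_i/(\sigma_i+\sigma_{i+1})$. One of them, $\nu_*$, therefore satisfies $\nu_*^2\le\omega_i/(\sigma_i+\sigma_{i+1})$. The intermediate value theorem supplies exact solutions of equation 13 with $\nu\to\nu_*$.

It remains to verify equation 12 at $i+1$. We have $f_{i+1}=s_{i+1}+(\epsilon/\rho)e^{\mu v}$. Hence $f_{i+1}(0)\to\sigma_{i+1}$ and $\nabla f_{i+1}/\epsilon\to0$, while

$$\frac{\Delta f_{i+1}}{\epsilon^2}\ \to\ -\frac{\tau}{2\sigma_{i+1}}+\frac{\nu_*^2}{\rho_*}\ \le\ -\frac{\tau}{2\sigma_{i+1}}+\frac{\tau}{\sigma_i+\sigma_{i+1}}\ <\ 0 .$$

The last inequality uses $\sigma_{i+1}<\sigma_i$. This completes the induction.

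*Step 4: the two models.* All entries of $N$ are now log-affine except possibly $(Sc)_h=c_hf_h$ in each column of $SK$. Equations 9 and 12 give $\Phi(c_hf_h)=O(\epsilon_h^2)=O(\theta^{2^h})$. Replace the middle value of each such entry by the geometric mean of its outer values. This changes $N$ by $O(\theta^{2^h})$, and log-affine extension to all states gives a model.

The nonzero entries of $N$ either equal some $w_j$ or have positive finite limits at the three states. The model's parameters are therefore bounded as $\theta\to0$. If an edge is balanced, increase its $\kappa$ by $\theta^{2^h}$. The model becomes separated, and $N$ again changes by $O(\theta^{2^h})$.

The edge $x_1\to y_1$ has $|\beta|\to\sigma_1$. Its imbalance is twice the difference between the log-slopes of $N_{y_1x_1}=\phi(\theta v)+O(\theta^2)$ and $N_{x_1x_1}=\ell_1e^{\theta v}$. Since $\phi'(0)=-\ell_1^2/\sigma_1$, this equals

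$$-2\theta/\sigma_1^2+O(\theta^2).$$

The only possible indirect path is $x_1\to x_2\to y_1$, which has weight $O(\theta^2)$. For a sufficiently large $L_d$ and all small $\theta$, the model lies in $\mathcal M_d(L_d)$ and the edge is $\theta$-exposed.

Exchange $x$ and $y$ to obtain a second model, in which $y_1\to x_1$ is $\theta$-exposed. By equation 8, the two precision matrices differ by $O(\theta^{2^h})$ at each of the three states. The KL divergence between the samples is thus $O(m\theta^{2^{h+1}})$. Label $x_1,y_1$ as $1,2$ and take $\theta=\eta$. Pinsker's inequality gives $m_E(\eta)\ge c\,\eta^{-2^{h+1}}$. $\square$

### B.2 Proof of Theorem 6

Let $\mathcal E$ be the ring of finite real sums $\sum_\lambda c_\lambda e^{\lambda v}$. A *monomial* is a function $c(\theta)e^{\lambda v}$ with $c$ a real polynomial. We consider quadratic forms $q$ with coefficients in $\mathcal E[\theta]$, on an ordered set of variables. Each form will be invariant under an involution $\iota$ of the variables.

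Call $q$ *$p$-accurate* if $q\equiv|Nx|^2\pmod{\theta^p}$, where $N$ is a lower triangular matrix of monomials with constant positive diagonal. Such a form has a unique formal Cholesky factor over $\mathcal E[[\theta]]$, because each pivot has a positive real number as its leading term. This factor agrees with $N$ modulo $\theta^p$.

Call $q$ *adjustable* if, at $\theta=0$ and after a unit lower triangular change of variables over $\mathcal E$, it is a direct sum of blocks of two types:

$$\begin{aligned}&t_1(\xi_1^2+\xi_2^2)+2t_2\xi_1\xi_2&&\text{at }t=(1,\pm\tfrac12),\\ &t_1\xi_2^2+t_2\big[(\xi_1+t_3\xi_2)^2+(\xi_3+t_3\xi_2)^2\big]&&\text{at }t=(1,1,1).\end{aligned}\tag{14}$$

Within a block, indices follow the variable order. We require $\iota$ to exchange the first and last $\xi$ of each block and to fix the middle one, if present. We construct an adjustable $p$-accurate form for every $p\ge2$.

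*Step 1: the initial form.* On four variables, take $\iota=(1\,3)(2\,4)$ and

$$q=\sum_{i=1}^4x_i^2+2\,(x_1,x_2)\,S\,(x_3,x_4)^\top,\qquad S=\begin{pmatrix}1/2&\theta e^v\\ \theta e^v&-1/2\end{pmatrix}.$$

This form is invariant and adjustable. Since $S^2=(\tfrac14+\theta^2e^{2v})I$, it is 2-accurate with

$$N=\begin{pmatrix}\tfrac{\sqrt3}{2}I&0\\S&I\end{pmatrix}.$$

The corresponding model has $T_{32}=-2\theta\sinh1$.

*Step 2: correcting the diagonal.* Suppose $q$ is adjustable and $p$-accurate. Eliminating variables from last to first, the blocks in equation 14 have pivots

$$\Big(t_1,\ t_1-\frac{t_2^2}{t_1}\Big)\qquad\text{and}\qquad\Big(t_2,\ t_1+t_2t_3^2,\ \frac{t_1t_2}{t_1+t_2t_3^2}\Big).$$

Both maps have invertible Jacobians at the stated values of $t$. Unit lower triangular substitutions do not change pivots.

Add to $q$ the product of $\theta^p$ and an $\mathcal E$-linear combination of the $t$-derivatives of the blocks. This preserves invariance and adjustability. It changes the order-$\theta^p$ terms of the pivots through the Jacobians above, so these terms can be prescribed arbitrarily in $\mathcal E$. We choose them so that the Cholesky factor is $N+\theta^pE$ modulo $\theta^{p+1}$, with $E$ strictly lower triangular over $\mathcal E$. Writing $r_i=(Nx)_i$, we have

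$$q\equiv\sum_ir_i^2+2\theta^p\sum_{i>k}E_{ik}\,r_ix_k\pmod{\theta^{p+1}}.\tag{15}$$

*Step 3: correcting the other entries.* Treat every term $ce^{\lambda v}$ of every $E_{ik}$ as follows. Let $\mu$ be the exponent of the monomial $N_{ik}$, taking $\mu=0$ if that entry vanishes. Introduce three new variables $j,z,j'$. Place $j$ between $k$ and $i$, and place $z$ and then $j'$ after all old variables. Extend $\iota$ by exchanging $j$ with $j'$ and fixing $z$. Define

$$\xi=x_j+e^{(\lambda+\mu)v/2}x_k,\qquad w=-2c\,\theta^pe^{(\lambda-\mu)v/2},\qquad y=\xi+wr_i,\qquad y'=y\circ\iota .$$

Every coefficient of $y$ is a monomial, because its two contributions to $x_k$ have the same exponent. Add to $q$ the invariant form

$$x_z^2+(y+x_z)^2+(y'+x_z)^2=(y'+x_z)^2+2(x_z+y/2)^2+y^2/2 .$$

The first two squares on the right give triangular monomial rows for $j'$ and $z$. For the third,

$$y^2/2\equiv\xi^2/2+w\,r_ix_j-2\theta^pce^{\lambda v}r_ix_k\pmod{\theta^{p+1}}.$$

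The last term cancels the selected term of equation 15. The first gives the row $\xi/\sqrt2$ for $j$. The middle term is absorbed by adding $wx_j/2$ to row $i$.

All these corrections can be made simultaneously, since products of two of them are divisible by $\theta^{2p}$. The enlarged form is therefore $(p+1)$-accurate. At $\theta=0$, each added form is a block of the second type in $(\xi,x_z,\xi\circ\iota)$, so the enlarged form is adjustable. Only finitely many variables have been added, and the induction continues.

*Step 4: the two models.* At the desired $p$, the matrix $N$ defines a model with bounded parameters and constant noise variances. Relabelling its variables by $\iota$ gives a second model. Since $q$ is invariant, their precision matrices differ by $O(\theta^p)$, uniformly for bounded $v$.

The four original rows of $N$ have changed only by $O(\theta^2)$. As $N(1)T=N(-1)$ and $T$ is bounded, we still have $T_{32}=-2\theta\sinh1+O(\theta^2)$. In the second model, $T'_{32}=T_{14}=0$, because variable 1 precedes variable 4. Hence $\|T-T'\|\ge2\theta$ for small $\theta$. Increasing the slope of each balanced edge by $\theta^p$ makes both models separated and changes these quantities by $O(\theta^p)$. This proves the displayed bounds.

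By the chain rule, $n$ observations at adaptively chosen states in a fixed bounded interval have total KL divergence $O(n\theta^{2p})$. With $\theta=3\eta$, an estimator of accuracy $\eta$ distinguishes the two models. Pinsker's inequality then gives $n\ge c\,\eta^{-2p}$. $\square$
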